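# THE NUMBER OF EXTREME STAFF DISTRIBUTIONS IN A GRADED MANPOWER SYSTEM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the extreme points of the set of staff distributions that an $n$ rank system of prescribed size can reach in $T$ periods by hiring alone, assuming that every rank creates vacancies. Three situations are treated. (i) With three ranks and a constant promotion matrix the maximum is exactly $2^{T+1}-1$, and exactly $3\cdot 2^{T-1}$ if there are no demotions. (ii) With $n\ge 6$ ranks and a constant matrix, the worst case growth factor per period lies between $\sqrt{n-4}$ and $2\sqrt{n-1}$. (iii) With $n\ge 6$ ranks and a matrix that varies in time, it lies between $\sqrt{2n-7}$ and $2\sqrt{n-1}$.

A growth factor of order $\sqrt n$ is possible even when promotion is one rank at a time and the wastage rates are arbitrarily close to equal, although equal rates give a count that is polynomial in $T$.

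## INTRODUCTION

This paper studies the attainable sets of the fractional flow model of Grinold and Stanford [6]. They reach a target staff distribution by solving a master linear program with one column for each extreme point of $R^T(x)$, the set of distributions attainable from $x$ in $T$ periods. They call the number of these points $M$, but do not estimate it. We ask: (i) How large is $M$ in their three rank faculty model? (ii) How large can it be under other promotion policies? (iii) How does its growth in $T$ depend on the number of ranks?

There are $n\ge2$ ranks. The row vectors $x(t)$ and $u(t)$ give the staff and the new appointments in period $t$, and $e$ is a column of ones. A *schedule* $u=(u(0),\dots,u(T-1))$ must satisfy

$$x(t+1)=x(t)P+u(t),\qquad u(t)\ge0,\qquad x(t+1)e=1, \tag{1}$$

where $x(0)=x\ge 0$ and $xe=1$. A *promotion matrix* is a matrix $P\ge0$ whose wastage vector $v\triangleq e-Pe$ is strictly positive, as in Section I of [6]. It is constant unless we write $P(t)$. The more general size constraint $x(t)f=\theta^txf$, with $f>0$, reduces to (1) on rescaling the variables and replacing $P_{ij}$ by $P_{ij}f_j/(\theta f_i)$.

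Every extreme point is reached by a schedule that appoints in a single rank in each period, so $M\le n^T$. If all wastage rates are equal, the number hired does not depend on past decisions. Then $R^T(x)$ is a Minkowski sum of $T$ polytopes with at most $n$ vertices each, and $M=O(T^{n-2})$ by Gritzmann and Sturmfels [7]. We show that the worst case is far from both figures. It is exponential in $T$, with a base of order $\sqrt n$.

Attainable and maintainable distributions are discussed by Bartholomew [3] and Davies [4]; we know of no earlier analysis of $M$. Wu and He [16] study the corresponding count for general switched linear systems and give conditions under which it is polynomial.

The closest geometric work concerns projections, since the schedules form a combinatorial product of $T$ simplices and $R^T(x)$ is its image. Goldfarb [5] and Amenta and Ziegler [1] construct deformed products with exponentially large shadows, choosing each new factor freely. Here all $T$ factors must come from one nonnegative matrix. In the other direction, Sanyal [13] shows that a product of $d$ simplices of dimension $d\ge 2$ loses at least one vertex when projected to $d$-space; see also [12]. We show that for fixed $n\ge 3$ all but an exponentially small fraction are lost.

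Section I relates extreme points to the dynamic program of [6]. Section II finds the exact maxima for three ranks. Section III contains the main construction, a single promotion matrix that gives $(n-4)^{\lfloor T/2\rfloor}$ extreme points for every horizon. Section IV proves the upper bound. Section V discusses the consequences and limitations.

We use the following notation. $M(T)$ is the number of extreme points of $R^T(x)$, and the *growth factor* is

$$\rho\triangleq\limsup_{T\to\infty}M(T)^{1/T}.$$

All our bounds hold for every initial distribution $x$. A system has *no demotions* if $P$ is upper triangular. It is a *ladder* if $P_{ij}=0$ unless $j=i$ or $j=i+1$. The unit column vectors are $e_1,\dots,e_n$, and $\min h$ is the least component of $h$.

## I. EXTREME DISTRIBUTIONS AND THE DYNAMIC PROGRAM

This section reduces the counting of extreme points to the counting of certain sequences of ranks.

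A *word* $(i_0,\dots,i_{T-1})$ determines one *pure* schedule, which appoints only in rank $i_s$ in period $T-1-s$. Thus $s$ counts backward from the horizon.

The schedules form a polytope $U$ defined by $T$ equations in $nT$ nonnegative variables, so a vertex has at most $T$ positive variables. Since $u(t)e=x(t)v>0$, every schedule has a positive variable in each period. Hence the vertices of $U$ are the pure schedules.

A *certificate* for a word is a sequence of nonnegative column vectors $g(0),\dots,g(T-1)$ such that component $i_s$ is the only zero of $g(s)$, and

$$Pg(s)-g(s+1)\ \text{ is a multiple of } e. \tag{1}$$

When the matrix varies, read $P(T-1-s)$ for $P$. The conditions force

$$g(s+1)=Pg(s)-\big(\min Pg(s)\big)e. \tag{2}$$

Up to multiples of $e$, this is the recursion of [6, Section I] with no operating costs. For $\lambda>0$ the matrices $P$ and $\lambda P$ certify the same words, since we may replace $g(s)$ by $\lambda^sg(s)$.

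Call $P$ *regular* if it is invertible and $P^{-1}e$ has no zero component.

**Lemma 1:**

(i) Distinct words with certificates lead to distinct extreme points of $R^T(x)$. No other schedule leads to these points.

(ii) If $P$ is constant and regular, every extreme point arises in this way.

(iii) For fixed $T$, a sufficiently small change in $P$ cannot decrease $M(T)$.

**Proof:**

Multiply the law of motion for period $t$ by $g(T-1-t)$, use (1) and $x(t)e=1$, and sum over $t$. This gives

$$x(T)g(0)=\text{constant}+\sum_{t=0}^{T-1}u(t)g(T-1-t).$$

The sum is nonnegative and vanishes only for the pure schedule of the word. That schedule is therefore the unique minimizer of $x(T)g(0)$ on $U$, which proves (i).

For (ii), start (2) at $g(0)=h-(\min h)e$. Modulo $e$, each step applies one of the linear maps $h\mapsto P(h-h_ie)$. These maps are invertible modulo $e$: if $P(h-h_ie)=ce$, then $h-h_ie=cP^{-1}e$, and component $i$ gives $c=0$. So for $h$ outside finitely many hyperplanes there are no ties in the first $T$ steps, and we obtain a certificate. Each extreme point is the unique minimizer of $y\mapsto yh$ for an open set of $h$, and hence for one such $h$.

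For (iii), note that $R^T(x)$ is the convex hull of $n^T$ points that depend continuously on $P$. Choose for each extreme point a linear function minimized only there. After a small movement of the points, each function is minimized at an extreme point close to the old one. These new extreme points are distinct. ||

## II. THREE RANKS: EXACT BOUNDS

This section treats $n=3$ with constant $P$. The recursion is then a map of a circle, and $M(T)$ is found by counting preimages.

Let $P$ be regular. Let $\Sigma$ consist of the nonzero vectors $g$ with $\min g=0$, positive multiples being identified. It is the boundary of a triangle with *corners* $e_1,e_2,e_3$. For $h$ not a multiple of $e$, let $[h]\in\Sigma$ denote $h-(\min h)e$. Regularity makes $\phi(g)\triangleq[Pg]$ a well defined continuous map of $\Sigma$ into itself.

We have $\phi(g)=y$ exactly when a positive multiple of $g$ lies on the line

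$$\{P^{-1}y+\mu P^{-1}e\mid \mu\in\mathbb R\}. \tag{1}$$

This line misses the origin, and each coordinate is strictly monotone along it. So it meets the boundary of the nonnegative orthant at most twice, and exactly once if $P^{-1}e>0$. Thus $\phi$ is at most two-to-one, and it is a bijection when $P^{-1}e>0$.

Let $K_s$ be the finite set of points whose orbit first meets a corner at step $s$. A point starts a certificate of length $T$ exactly when it is outside $K_0\cup\dots\cup K_{T-1}$. Deleting these points leaves as many open arcs as there are deleted points. By continuity the word is constant on each arc. The certificates of one word form a convex set, so different arcs have different words. Lemma 1 now gives

$$M(T)=\sum_{s=0}^{T-1}|K_s|,\qquad |K_0|=3,\qquad K_{s+1}=\phi^{-1}(K_s)\setminus K_0. \tag{2}$$

**Theorem 1:**

Let $n=3$, let $P$ be constant, and let $T\ge1$.

(i) $M(T)\le 2^{T+1}-1$.

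(ii) With no demotions, $M(T)\le3\cdot2^{T-1}$.

(iii) If $P$ is invertible and $P^{-1}e>0$, then $M(T)\le3T$. If there are also no demotions, then $M(T)\le 2T+1$.

Each of the bounds $2^{T+1}-1$, $3\cdot 2^{T-1}$ and $2T+1$ is attained for all $T$ by a single matrix, which in the last two cases is a ladder.

**Proof:**

In (iii), $\phi$ is a bijection, so $|K_s|\le3$. With no demotions $\phi(e_1)=e_1$, so $|K_s|\le 2$ for $s\ge1$.

For (i) and (ii) we may assume $P$ regular. This follows from Lemma 1(iii), since regular matrices are dense among promotion matrices and among the upper triangular ones. By (iii) we may also assume that $P^{-1}e$ has a negative component. It has a positive one because $P\ge0$. So there is a row vector $a>0$ with $aP^{-1}e=0$.

By (1), any $y$ that has a preimage satisfies $aP^{-1}y>0$. Since $e_1+e_2+e_3=e$, some corner has no preimage. Therefore $|K_1|\le4$. With no demotions $e_1$ is one of its own preimages, and $|K_1|\le3$. Both bounds now follow from (2) and $|K_{s+1}|\le2|K_s|$.

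For equality consider the regular matrices

$$P_1=\frac1{100}\begin{bmatrix}3&2&0\\0&0&60\\1&1&20\end{bmatrix},\qquad P_2=\frac1{10}\begin{bmatrix}1&8&0\\0&2&2\\0&0&3\end{bmatrix},\qquad P_3=\begin{bmatrix}.71&.12&0\\0&.8&.1\\0&0&.93\end{bmatrix}.$$

For $P_1$, let $J$ be the closed arc from $(4,0,1)$ through $e_1$ and $e_2$ to $(0,4,1)$. We have

$$\phi(1,0,\lambda/20)=[(3,3\lambda,1+\lambda)],\qquad \phi(0,1,\lambda/20)=[(2,3\lambda,1+\lambda)].$$

The first image traverses $J$ for $1/5\le\lambda\le5$, and the second for $2/5\le\lambda\le2$. So every point of $J$ has two preimages in $J\setminus K_0$. As $J$ contains two corners, $|K_s|\ge2^{s+1}$ for $s\ge1$.

For $P_2$, let $J=\{[(\lambda,2,3)]\mid\lambda>0\}$. It consists of the points $(0,a,1)$ with $0\le a<2/3$ and the points $(a,0,1)$ with $a\ge0$. The point $[(\lambda,2,3)]$ has the two preimages

$$(\lambda,0,1)\quad\text{and}\quad\big(0,\ \lambda/(2+2\lambda),\ 1\big),$$

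both in $J\setminus K_0$. The set $K_1\cap J$ contains the two preimages of $e_3$, and also $(0,1/2,1)$, which maps to $e_1$. Hence $|K_s|\ge3\cdot2^{s-1}$ for $s\ge 1$.

$P_3$ is the faculty matrix of [6], and $P_3^{-1}e>0$. The corner $e_1$ is fixed. The orbit of $e_2$ enters the open side $g_3=0$ and stays there. For $0\le a<1$ we have

$$\phi(0,a,1)=(0,a',1),\qquad a'=\frac{.68a+.1}{.93-.12a}\in(0,1),$$

so the orbit of $e_3$ never returns to a corner either. Thus no iterated preimage of $e_2$ or $e_3$ is a corner, and $|K_s|=2$ for $s\ge1$. ||

There is no gap between the two extremes.

**Theorem 2:**

Every number in $[1,2]$ is the growth factor of a three rank ladder.

**Proof:**

$P_3$ has growth factor 1. For $1<\kappa\le2$ take

$$P=\frac1{10}\begin{bmatrix}\kappa&\kappa+2&0\\0&1&1\\0&0&2\end{bmatrix},\qquad P^{-1}e=(-5,5,5).$$

The map $\phi$ preserves the sign of $g_3-g_2$. On the arc $g_3>g_2$ use the coordinate $\xi=(g_1-g_2)/(g_3-g_2)\in\mathbb R$. The only corner on this arc is $e_3$, at $\xi=0$. Direct calculation shows that $\phi$ becomes the tent map

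$$\xi\mapsto\kappa|\xi|-1 .$$

The points of this arc that are counted in (2) are the turning points of the $T$th iterate. They all lie in the invariant interval $|\xi|\le1/(\kappa-1)$.

The corners $e_1$ and $e_3$ have preimages, so by the proof of Theorem 1, $e_2$ has none. The only other points counted in (2) are therefore $e_1$, $e_2$ and $(0,1,1)$. For $T\ge2$ this gives $M(T)=L_T+2$, where $L_T$ is the number of monotone pieces of the $T$th iterate. Misiurewicz and Szlenk [11] show that $L_T^{1/T}\to\kappa$ for every continuous piecewise linear map of an interval into itself with slopes $\pm\kappa$, $\kappa>1$. ||

## III. MANY RANKS: LOWER BOUNDS

This section constructs promotion matrices for which the ranks used in successive pairs of periods can be prescribed independently. We first give a condition on $(P-zI)^{-1}e$ that makes this possible, and then find nonnegative matrices that meet it. Obtaining orbits by perturbing a degenerate system, whose solutions can be listed, follows the anti-integrable method of Aubry and Abramovici [2].

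Fix $m\ge2$ and define

$$r\triangleq(m+1)^2,\qquad \eta\triangleq\frac1{6r^3},\qquad \ell_i(z)\triangleq z^2+i^2z-i\quad(i=1,\dots,m).$$

For a real Laurent series $H=\sum_kH_kz^k$ let $\|H\|\triangleq\sum_k|H_k|r^{|k|}$. We write $H\approx H'$ if $\|cH-H'\|<\eta$ for some $c>0$.

**Lemma 2:**

Let $P$ be a real matrix with no eigenvalue in the annulus $1/r\le|z|\le r$, and let $\chi$ be a real polynomial. Expand

$$G(z)\triangleq\chi(z)(P-zI)^{-1}e$$

as a Laurent series in that annulus. Suppose there are distinct ranks $k_1,\dots,k_m$ such that

(a) $G_{k_i}\approx\ell_i$ for odd $i$, and $G_{k_i}\approx z\ell_i$ for even $i$;

(b) for every other rank $k$, $G_k\approx z^j$ for some $j\in\{0,1,2,3\}$.

Then for any $L\ge1$ and any $j_0,\dots,j_{L-1}\in\{1,\dots,m-1\}$, the following word of length $2L$ has a certificate. Its letter in position $s\in\{2l,2l+1\}$ is $k_i$, where $i$ is the member of $\{j_l,j_l+1\}$ with the parity of $s$.

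In particular, at least $(m-1)^{\lfloor T/2\rfloor}$ words of each length $T$ have certificates. The hypotheses remain true in a neighborhood of $P$.

**Proof:**

Let $(w_s)_{s\in\mathbb Z}$ be a positive sequence with $1/r\le w_{s+1}/w_s\le r$. Put $(Hw)_s\triangleq\sum_kH_kw_{s+k}$, so that $|(Hw)_s|\le\|H\|w_s$. If $\|H\|<\eta$, then

$$|(Hw)_s|<\tfrac16 w_{s+j}\qquad(j=0,1,2,3). \tag{1}$$

Define $g(s)\triangleq(Gw)_s$. The identity $(P-zI)G=\chi e$ gives

$$Pg(s)-g(s+1)=(\chi w)_s\,e.$$

It remains to choose $w$ so that the components of each $g(s)$ have the required signs.

For $0\le l<L$ let $a_l$ and $b_l$ vary in the box

$$|a_l-j_l|\le\tfrac14,\qquad |b_l-j_l-1|\le\tfrac14. \tag{2}$$

For all other integers $l$ fix $a_l=1$ and $b_l=2$. Define $w$ by $w_1=1$ and

$$w_{2l+1}=(a_l+b_l)w_{2l+2},\qquad w_{2l+3}=a_lb_l\,w_{2l+2}.$$

Both $a_l+b_l$ and $a_lb_l$ lie in $(1,r]$. So $w$ has the permitted ratios, and $w_{2l+1}>w_{2l}$. By uniform convergence each $g(s)$ is continuous on the box. The polynomials $\ell_i$ were chosen so that

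$$(\ell_iw)_{2l+1}=(i-a_l)(i-b_l)\,w_{2l+2},\qquad (\ell_iw)_{2l}>w_{2l+2}. \tag{3}$$

Combining (1) and (3) with (a) and (b), we find the following throughout the box.

1. Every rank other than $k_1,\dots,k_m$ has $g_k(s)>0$.
2. If $i$ and $s$ have opposite parity, then $g_{k_i}(s)>0$.
3. If $s\in\{2l,2l+1\}$ has the parity of $i$, then $g_{k_i}(s)$ has the sign of $(i-a_l)(i-b_l)$ whenever this product has absolute value at least $1/6$.

For $i\notin\{j_l,j_l+1\}$ the product is at least $21/16$, so those components are positive. For $i=j_l$ it has opposite signs, and absolute value at least $3/16$, on the two faces $a_l=j_l\pm1/4$. For $i=j_l+1$ the same is true on the faces $b_l=j_l+1\pm1/4$.

Thus each of the $2L$ coordinates of the box has an associated component of $g$, which takes opposite signs on the two faces where that coordinate is extreme. The Poincaré–Miranda theorem [9] states that continuous functions with this property have a common zero in the box. At that zero, $g(0),\dots,g(2L-1)$ is the required certificate. Each complete pair of letters determines its $j_l$, so truncation to length $T$ gives the count.

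Finally, all matrices close to $P$ have no eigenvalues in a slightly larger closed annulus, on which $G$ changes by a uniformly small amount. By Cauchy's estimates the change is small in $\|\cdot\|$. Conditions (a) and (b) are strict inequalities, so they persist. ||

**Theorem 3:**

The following bounds hold for all $T\ge1$, with matrices that do not depend on $T$.

(i) For $n\ge6$ there is an invertible promotion matrix with no demotions and $P^{-1}e>0$ for which

$$M(T)\ge(n-4)^{\lfloor T/2\rfloor}.$$

(ii) Let $n\ge12$, and let any nonempty open subinterval of $(0,1)$ be given. There is a ladder with all $P_{ii}$ and $P_{i,i+1}$ positive, and all wastage rates in that interval, for which

$$M(T)\ge(\lfloor n/4\rfloor-1)^{\lfloor T/2\rfloor}.$$

(iii) For $n\ge6$ there are two promotion matrices with no demotions which, used alternately, give

$$M(T)\ge(2n-7)^{\lfloor (T-1)/2\rfloor}.$$

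In (i) and (ii) the bound also holds for all promotion matrices sufficiently close to the one constructed.

**Proof:**

A positive multiple of a matrix certifies the same words. So by Lemma 1(i) it suffices to apply Lemma 2 to nonnegative matrices and scale them afterward. The last assertion will follow from the last assertion of Lemma 2.

Given $m$, choose $\epsilon>0$ with $\epsilon r\|\ell_i\|<\eta$ for all $i$. Put

$$N_i\triangleq(z+1/\epsilon)\ell_i\quad(i\text{ odd}),\qquad N_i\triangleq(z+\epsilon)\ell_i\quad(i\text{ even}).$$

These are monic cubics with $N_i(0)<0$, and $G_{k_i}=N_i$ satisfies (a). They stay fixed while a parameter $p>r$ is made large.

(i) Let $m=n-3$ and $0<\delta<\eta$. We use $m$ entry ranks that feed a common ladder of three ranks:

$$P=\begin{bmatrix}\delta I&A&B&C\\0&p&2p&0\\0&0&p&3p/4\\0&0&0&p\end{bmatrix}.$$

Here $A,B,C$ are columns of length $m$, defined as follows. With $y=p-z$, expand

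$$N_i=-y^3+\alpha_iy^2-\beta_iy+\gamma_i,$$

and solve

$$A_i+B_i+C_i=\alpha_i,\qquad 2pA_i+\tfrac34pB_i=\beta_i,\qquad \tfrac32p^2A_i=\gamma_i.$$

As $p\to\infty$ we have $(\alpha_i/p,\ \beta_i/p^2,\ \gamma_i/p^3)\to(3,3,1)$. Hence $(A_i,B_i,C_i)/p\to(2/3,\ 20/9,\ 1/9)$, and $P\ge0$ for large $p$. The eigenvalues $\delta$ and $p$ avoid the annulus.

Take $\chi=(z-\delta)y^3$. Substitution in $(P-zI)G=\chi e$ verifies that $G_i=N_i$ for $i\le m$, and

$$(G_{m+1},G_{m+2},G_{m+3})=(z-\delta)\left(y^2-2py+\tfrac32p^2,\ \ y^2-\tfrac34py,\ \ y^2\right).$$

After division by $p^2$ these three polynomials tend to $(z-\delta)(\tfrac12,\tfrac14,1)$. Since $\delta<\eta$, condition (b) holds with $j=1$ for large $p$, and Lemma 2 gives the bound. Also $\chi(0)$ and all components of $G(0)$ are negative, so $P^{-1}e=G(0)/\chi(0)>0$.

(ii) Let $m=\lfloor n/4\rfloor$ and $\chi=z^3(p-z)$. Begin with a block diagonal matrix. For each cubic $N_i=z^3+\alpha z^2+\beta z+\gamma$ use the block

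$$\begin{bmatrix}0&q_1&0&0\\0&0&q_2&0\\0&0&0&q_3\\0&0&0&p\end{bmatrix},\qquad q_1=p+\alpha,\quad q_2=p+\frac\beta{q_1},\quad q_3=p+\frac\gamma{q_1q_2}.$$

Each of the remaining $n-4m$ ranks is a $1\times1$ block with entry $p$, and its component of $G$ is $z^3$. On the displayed block the components of $G$ are

$$N_i,\qquad z^3+\frac{\beta z^2+\gamma z}{q_1},\qquad z^3+\frac{\gamma z^2}{q_1q_2},\qquad z^3.$$

For large $p$ the matrix is nonnegative, (b) holds with $j=3$, and all row sums divided by $p$ are as close to 1 as we wish. By the last assertion of Lemma 2 we may replace the zeros on the diagonal and superdiagonal by small positive numbers. Now multiply by $(1-\omega)/p$, where $\omega$ is a point of the given interval.

(iii) Use the matrix of (i) with $m=2(n-3)$ and $\delta=0$. Lemma 2 applies as before. Let $P^{(0)}$ be the $n\times n$ principal submatrix on the even entry ranks and the last three ranks. Define $P^{(1)}$ likewise with the odd entry ranks.

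Take a certificate from Lemma 2. Form $\tilde g(s)$ from $g(s)$ by deleting the entry ranks whose parity differs from that of $s$. This keeps the unique zero. The first $m$ columns of the large matrix vanish, so

$$P^{(s+1\bmod 2)}\tilde g(s)-\tilde g(s+1)$$

is a multiple of $e$. Therefore $T$ consecutive vectors $\tilde g(s)$ form a certificate for the alternating system, if we start at $s=0$ or $s=1$ as the parity of the horizon requires. They include at least $\lfloor(T-1)/2\rfloor$ complete pairs, each with $m-1=2n-7$ choices. ||

Part (i) shows that the linear bound of Theorem 1(iii) does not extend to six or more ranks. Part (ii) shows that the polynomial bound for equal wastage rates does not extend to nearly equal rates.

## IV. MANY RANKS: AN UPPER BOUND

This section shows that the order $\sqrt n$ in Theorem 3 cannot be exceeded.

As in Sanyal [13], we represent the extreme points as faces of an auxiliary polytope. McMullen's upper bound theorem [10], applied to that polytope, would already give a growth factor of order $\sqrt n$. We obtain the constant 2 by using the further fact that each face involves exactly one variable from each period. The idea of applying Stanley's theorem to a subcomplex of a polytope is due to Kalai [8].

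Two published facts are needed. For a simplicial complex $\Delta$, the face ring $\mathbb R[\Delta]$ is the polynomial ring in variables $X_k$ modulo the monomials whose supports are not faces.

**(A)** (Stanley [14].) Let $Z\subset\mathbb R^D$ be a simplicial polytope with rational vertices $a_k$ and with the origin in its interior. Put $L_j=\sum_k(a_k)_jX_k$. There is a linear form $L_0$ such that $\mathbb R[\partial Z]/(L_0,L_1,\dots,L_D)$ vanishes in all degrees greater than $D/2$.

**(B)** ([15, Chapter III].) Let $\Delta$ be shellable, with all maximal faces of size $T$. Let $L_1,\dots,L_T$ be linear forms whose restrictions to each maximal face are linearly independent. Then the Hilbert function of $\mathbb R[\Delta]/(L_1,\dots,L_T)$ is the $h$-vector of $\Delta$.

We apply (B) to the join $J$ of $T$ sets of $n$ isolated points. It is shellable, with $h_j=\binom Tj(n-1)^j$.

**Theorem 4:**

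Let the promotion matrix be constant or vary with time. For $d\ge1$, every affine image of $U$ in $\mathbb R^d$ has at most

$$\binom{T+d}{d}\,2^T\,(n-1)^{(T+d-1)/2}$$

extreme points. In particular,

$$M(T)\le\binom{T+n-1}{n-1}(n-1)^{(n-2)/2}\left(2\sqrt{n-1}\right)^T,$$

and $\rho\le2\sqrt{n-1}$.

**Proof:**

Write $U=\{u\ge0\mid uH=b\}$, with the rows of $H$ indexed by the pairs $k=(t,i)$. Row $(t,i)$ lists the fractions of the corresponding appointees who are present at times $1,\dots,T$. It is nonnegative, and its first nonzero entry is a 1 at time $t+1$. Hence any choice of one row per period is linearly independent.

We may assume the map is linear, say $u\mapsto u\Phi$. By the argument for Lemma 1(iii), we may perturb $\Phi$ so that distinct vertices of $U$ have distinct images. Let $N$ be the number of extreme points of the image.

Each extreme point now comes from one pure schedule, which is the unique minimizer of $u\Phi h$ for some $h$. Let $F$ be the set of its $T$ positive variables. This optimum is unique and nondegenerate, so all the other variables have positive reduced costs. That is, for some $\lambda$,

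$$(\Phi h-H\lambda)_k=0\quad(k\in F),\qquad(\Phi h-H\lambda)_k>0\quad(k\notin F). \tag{1}$$

Let $a_k$ be row $k$ of $[H\ \ \Phi]$, scaled so that its first $T$ entries sum to 1. These points lie in an affine space of dimension $D\triangleq T+d-1$. Identify that space with $\mathbb R^D$, placing the origin at the mean of the points. By (1), each of the $N$ sets $F$ has an affine function that vanishes at its own points and is positive at the other points, and hence at the origin.

Add the $D+1$ vertices of a simplex around the origin, so small that all these functions are positive on it. The points of each $F$ are affinely independent, so the functions can be adjusted to keep their properties under any small movement of the points. Move the points to rational positions in which

- every $D+1$ of them are affinely independent, and
- every $T$ of them have linearly independent projections on the first $T$ coordinates.

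Their convex hull $Z$ is a simplicial polytope with the origin in its interior, and each $F$ is the vertex set of a proper face.

Let $\Gamma$ be the complex formed by the sets $F$ and their subsets. It is a subcomplex of $\partial Z$. It is also a subcomplex of $J$, whose faces are the sets with at most one variable from each period. Put

$$\mathcal B\triangleq\mathbb R[\Gamma]/(L_1,\dots,L_T).$$

Since $\mathbb R[\Gamma]$ is a quotient of $\mathbb R[J]$, fact (B) gives

$$\dim \mathcal B_j\le\binom Tj(n-1)^j. \tag{2}$$

In particular $\mathcal B$ vanishes above degree $T$.

Since $\mathbb R[\Gamma]$ is also a quotient of $\mathbb R[\partial Z]$, fact (A) shows that $\mathcal B/(L_0,L_{T+1},\dots,L_D)$ vanishes above degree $D/2$. So $\mathcal B$ is spanned by its elements of degree at most $D/2$, multiplied by monomials of degree at most $T$ in the $d$ forms $L_0,L_{T+1},\dots,L_D$. With (2) this yields

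$$\dim \mathcal B\le\binom{T+d}d\sum_{j\le D/2}\binom Tj(n-1)^j\le\binom{T+d}d\,2^T(n-1)^{D/2}.$$

It remains to show that $N\le\dim \mathcal B$. A homogeneous basis of $\mathcal B$ lifts to a generating set for $\mathbb R[\Gamma]$ over the polynomials in $L_1,\dots,L_T$. On the other hand, each $F$ is the support of $\binom{j-1}{T-1}$ monomials of degree $j\ge T$. Therefore

$$N\binom{j-1}{T-1}\le\dim\mathbb R[\Gamma]_j\le(\dim \mathcal B)\binom{j+T-1}{T-1},$$

and we let $j\to\infty$. The bound on $M(T)$ is the case $d=n-1$. ||

## V. USE OF THE RESULTS

This section returns to the three questions of the introduction.

The faculty example of [6] uses the matrix $P_3$ and a horizon of 15 years. Of its $3^{15}=14{,}348{,}907$ pure schedules, exactly 31 end at extreme points, so the attainable set drawn in Figure 1 of [6] is a 31-gon. Appointing in one rank per period thus does not make the final distribution extreme, as the convergence argument in Section II of [6] supposes. The conclusion of that argument is unaffected, because the pure schedules are finite in number.

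The small count is a consequence of $P^{-1}e>0$. Back substitution shows that a ladder with positive diagonal has this property whenever $P_{i,i+1}<P_{i+1,i+1}$ for all $i$. So a three rank ladder with positive diagonal has at most $2T+1$ extreme distributions if each promotion rate is below the retention rate of the next rank. Without such a condition the same dynamic program can be a chaotic tent map. The ladder $P_2$ has 49,152 extreme distributions after 15 years.

For larger systems let $\rho_n$ be the supremum of the growth factor over constant promotion matrices, and let $\rho_n'$ be the supremum when the matrix may vary. Theorems 1, 3 and 4 give $\rho_3=2$ and, for $n\ge 6$,

$$\sqrt{n-4}\le\rho_n\le2\sqrt{n-1},\qquad \sqrt{2n-7}\le\rho_n'\le2\sqrt{n-1}.$$

For the dimensions $n=15$, $T=30$ mentioned in [6], the full master program can have more than $4\times10^{15}$ columns.

Linear operating costs do not change these bounds on the worst case growth. The useful columns are then extreme points of the set of pairs (final distribution, cost), and Theorem 4 applies with $d=n$. Conversely, every certified schedule remains uniquely optimal when the terminal reward is a large multiple of $-g(0)$.

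The results have two limitations. We have determined $\rho_n$ for large $n$ only to within a factor of about two, and we do not know its exact value for any $n\ge4$. Also, $M(T)$ counts the columns available to the generalized linear program. It does not give a lower bound on the number generated in solving one problem.

## REFERENCES

[1] Amenta, N. and G. M. Ziegler. "Deformed Products and Maximal Shadows of Polytopes," Contemporary Mathematics 223 (1999), 57–90.

[2] Aubry, S. and G. Abramovici. "Chaotic Trajectories in the Standard Map: The Concept of Anti-integrability," Physica D 43 (1990), 199–219.

[3] Bartholomew, D. J. STOCHASTIC MODELS FOR SOCIAL PROCESSES, second edition, Wiley, 1973.

[4] Davies, G. S. "Structural Control in a Graded Manpower System," Management Science 20 (1973), 76–84.

[5] Goldfarb, D. "On the Complexity of the Simplex Method," in ADVANCES IN OPTIMIZATION AND NUMERICAL ANALYSIS, Kluwer, 1994, 25–38.

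[6] Grinold, R. C. and R. E. Stanford. "Optimal Control of a Graded Manpower System," Report ORC 73-8, Operations Research Center, University of California, Berkeley, 1973; also Management Science 20, No. 8 (1974).

[7] Gritzmann, P. and B. Sturmfels. "Minkowski Addition of Polytopes: Computational Complexity and Applications to Gröbner Bases," SIAM Journal on Discrete Mathematics 6 (1993), 246–269.

[8] Kalai, G. "The Diameter of Graphs of Convex Polytopes and f-Vector Theory," in APPLIED GEOMETRY AND DISCRETE MATHEMATICS, DIMACS Series 4, 1991, 387–411.

[9] Kulpa, W. "The Poincaré–Miranda Theorem," American Mathematical Monthly 104 (1997), 545–550.

[10] McMullen, P. "The Maximum Numbers of Faces of a Convex Polytope," Mathematika 17 (1970), 179–184.

[11] Misiurewicz, M. and W. Szlenk. "Entropy of Piecewise Monotone Mappings," Studia Mathematica 67 (1980), 45–63.

[12] Rörig, T. and R. Sanyal. "Non-projectability of Polytope Skeleta," Advances in Mathematics 229 (2012), 79–101.

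[13] Sanyal, R. "Topological Obstructions for Vertex Numbers of Minkowski Sums," Journal of Combinatorial Theory A 116 (2009), 168–179.

[14] Stanley, R. P. "The Number of Faces of a Simplicial Convex Polytope," Advances in Mathematics 35 (1980), 236–238.

[15] Stanley, R. P. COMBINATORICS AND COMMUTATIVE ALGEBRA, second edition, Birkhäuser, 1996.

[16] Wu, Z. and Q. He. "Optimal Switching Sequence for Switched Linear Systems," SIAM Journal on Control and Optimization 58 (2020); arXiv:1805.04677.
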